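\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}

\title{A Cube-Root Law for Greedy Decoding of Block-iid SPARCs in Unsourced Random Access}
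\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unsourced random access (U-RA), $K_a$ active users share one codebook and the receiver outputs a list of messages. Fengler, Jung and Caire concatenated an outer code with a sparse regression code (SPARC) that has flat power and a Gaussian dictionary. Under approximate message passing their scheme supports sum-rates up to $s/(2(1+s))$ nats, where $s=K_a\SNR$. Let $\Delta(s)$ be the gap between this threshold and the Shannon limit $C(s)$. We ask how much of the gap can be recovered by changing the distribution of the dictionary. We allow every dictionary made of iid blocks of $d$ entries, and every greedy inner decoder, which selects columns one at a time and returns lists of size $K_a^{1+o(1)}$. As $K_a\to\infty$ with sections of size $K_a^\alpha$, $\alpha>1$, this class has a sharp threshold $T_d(s)$, and a one-pass detector attains it. The threshold equals the best sum-rate of treating interference as noise when infinitely many users have the same $d$-dimensional input law. Our main result is that
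\[
d\,\bigl(C(s)-T_d(s)\bigr)=(1+o(1))\bigl(\tfrac92D^2\ln D\bigr)^{1/3}
\]
whenever $D=d\Delta(s)\to\infty$ and $s$ is bounded away from zero. Thus iid entries already achieve the full pre-log, while at fixed $s$ the gap closes only like $(\ln d/d)^{1/3}$.
\end{abstract}

\section{Introduction}
Machine-type networks serve many devices, each of which sends a short packet now and then. The U-RA model of Polyanskiy \cite{Pol} describes this traffic by giving all devices the same codebook and asking the receiver only for the set of messages. The codebook is too large to search, so practical schemes split a message into sections, detect the sections by sparse recovery, and join them with an outer code \cite{ACN}.

Fengler, Jung and Caire \cite{FJC} analysed such a scheme with an inner SPARC. For sections of size $2^J=K_a^\alpha$ and a Gaussian dictionary they obtained two limiting sum-rates,
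\begin{equation}
C(s)=\tfrac12\ln(1+s)\qquad\text{and}\qquad T_G(s)=\frac{s}{2(1+s)} .
\label{eq:two}
\end{equation}
The first belongs to optimal inner decoding, subject to a decoupling conjecture. The second belongs to approximate message passing (AMP) with flat power and never exceeds $\frac12\log_2e\approx0.72$ bits. The same threshold is known for point-to-point SPARCs \cite{JB,BK}. There it is removed by power allocation \cite{JB,RGV} or by spatial coupling \cite{BK,RHV}. Both remedies treat the sections unequally and need iterative decoding.

The value $T_G(s)$ is also the sum-rate of infinitely many Gaussian users who treat each other as noise. This suggests a third route: keep all sections and channel uses statistically identical, and choose a dictionary whose interference is less harmful. Single-user decoding of many identical users goes back to work on the OR channel \cite{CHV}. On Gaussian interference channels, non-Gaussian inputs help such decoders, both through small perturbations \cite{AZ} and through discrete constellations \cite{DTD}. Closest to our setting, Rustom \cite{Rus} considered finitely many users with identical codebooks and showed that Gaussian inputs are suboptimal under single-user decoding. Minero, Franceschetti and Tse \cite{MFT} showed that one common code rate is nearly throughput-optimal for a given activity probability, when the receiver is told who is active. We know of no earlier upper bound below $C(s)$ for the many-user problem with arbitrary inputs.

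Our contributions are the following.
\begin{itemize}
\item We express the best single-user-decoding sum-rate $T_d(s)$ of infinitely many users with a common input law on $\RR^d$ as an optimization over compound Poisson inputs. It exceeds $T_G(s)$ for every $s>0$, already for $d=1$.
\item We find the leading term of $C(s)-T_d(s)$, including its constant, when $d(C(s)-T_G(s))\to\infty$ with $s$ bounded away from zero. The construction is a form of $T$-fold ALOHA \cite{OP}. The main work is the converse, which holds for all input laws.
\item We show that $T_d(s)$ is the exact inner threshold of the scheme of \cite{FJC} for dictionaries with iid blocks of length $d$ and greedy decoders with lists of size $K_a^{1+o(1)}$. One pass over the dictionary attains it. Above it, any number of cancellation steps finds only a vanishing fraction of the transmitted columns.
\end{itemize}
The converse does not cover unequal powers, spatial coupling, or soft iterative decoders.

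Sections \ref{sec:model} and \ref{sec:coding} set up the channel, the ensembles and the decoders. Section \ref{sec:inner} defines $T_d(s)$, states the main theorem and proves its converse. Section \ref{sec:opt} gives the matching construction. Sections \ref{sec:hard} and \ref{sec:conc} apply these results to the inner decoder and to the concatenated code.

\section{Channel Model}
\label{sec:model}
Each of $K_a$ users draws a message $W_k$ independently and uniformly from $[1:2^B]$ and sends the corresponding word $\mathbf{x}_k\in\RR^n$ of a common codebook. The receiver observes
\[
\yv=\sum_{k=1}^{K_a}\mathbf{x}_k+\mathbf{z},\qquad \mathbf{z}\sim\mathcal{N}(0,\Id_n),
\]
and outputs a list $\mathcal{L}$ of at most $K_a$ messages. The per-user error probability is $P_e=K_a^{-1}\sum_k\PP(W_k\notin\mathcal{L})$. As in the analysis of \cite{FJC}, error probabilities and the power constraint $\EE\|\mathbf{x}_k\|^2\le n\SNR$ are averages over the code ensemble.

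The sum-rate is $S=K_aB/n$ bits per channel use, and $s=K_a\SNR=2SE_b/N_0$. Information quantities are in nats, and $h_2$ is the binary entropy function. The AMP condition $S<\frac12(\log_2e-(E_b/N_0)^{-1})$ of \cite[Corollary 2]{FJC} rearranges to $S\ln2<T_G(s)$. We put
\[
\Delta(s)=C(s)-T_G(s)=C(s)-sC'(s),
\]
which is positive and increasing.

\section{Concatenated Coding}
\label{sec:coding}
An outer code of rate $R_\text{out}=B/(LJ)$ maps $W_k$ to indices $i_k(1),\dots,i_k(L)\in[1:2^J]$. The dictionary has $L$ sections of $2^J$ columns $\av^{(l)}_i\in\RR^n$, and $\mathbf{x}_k=\sum_l\av^{(l)}_{i_k(l)}$. Thus $\yv$ is a noisy sum of $K=K_aL$ columns.

In a \emph{$d$-block ensemble} each column consists of $n/d$ blocks of length $d$. All blocks of all columns are iid copies of a zero-mean vector $U$ with
\begin{equation}
\EE\|U\|^2\le ds/K .
\label{eq:power}
\end{equation}
This is the flat power constraint. The law of $U$ is otherwise arbitrary and may depend on $K_a$, $L$ and $J$. The Gaussian ensemble of \cite{FJC} is one example with $d=1$.

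We study the limit $K_a,J\to\infty$ with $J/\log_2K_a\to\alpha>1$ and $KJ/n\to S_\text{in}\in(0,\infty)$. Here $d$ and $s$ are fixed, and $L\ge1$ may vary in any way. The load of the inner channel is
\[
\rho=\lim\frac Kn\ln\frac{2^J}{K_a}=S_\text{in}\Bigl(1-\frac1\alpha\Bigr)\ln2 .
\]
For the inner analysis we follow \cite{FJC} and take the indices $i_k(l)$ to be independent and uniform. This holds for a random outer code and distinct messages.

A \emph{greedy decoder with budget $\Lambda$} selects columns in steps. In each step it gives every unselected column a score. The score is an arbitrary function of $\yv$, of that column, of the columns selected earlier, and of their indices. Sections with $\Lambda$ selected columns are no longer eligible. The decoder selects the eligible column of largest score, breaking ties by index, and stops if no score is positive.

This class contains thresholding, orthogonal matching pursuit, and successive cancellation with hard decisions. It does not contain AMP, whose steps use soft estimates of all columns. A greedy decoder is \emph{one-pass} if its scores ignore earlier selections. Let $\Sc_l$ be the set of selected indices in section $l$, and put $p_\text{md}=K^{-1}\sum_{k,l}\PP(i_k(l)\notin\Sc_l)$.

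\section{Inner Channel}
\label{sec:inner}
We first consider a single block. Let $Z\sim\mathcal{N}(0,\Id_d)$, let $U_1,U_2,\dots$ be iid, and let $W$ be a further vector, all independent and square integrable. Unless stated otherwise, $W=0$. Put
\begin{equation}
\varphi(k)=h(W+U_1+\dots+U_k+Z)-h(Z),\qquad \sigma_k=\varphi(k+1)-\varphi(k).
\label{eq:phi}
\end{equation}
Then $\sigma_k=I(U_1;W+U_1+\dots+U_{k+1}+Z)$. By data processing $\sigma_k$ is non-increasing, so $\varphi$ is non-decreasing and concave, as observed in \cite{KV}.

\subsection{The $K\to\infty$ limit}
Let $\nu$ be a finite measure on $\RR^d$ with finite support and total mass $|\nu|$. Take a Poisson number of jumps with mean $|\nu|$. Give them iid sizes with law $\nu/|\nu|$ and iid uniform times in $[0,1]$. Let $X_A$ be the sum of the jumps with times in $A$, let $X_t=X_{[0,t]}$, and let $Y=X_1+Z$. Write $p_t$ for the density of $X_t+Z$ and define
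\[
F(t)=h(X_t+Z)-h(Z),\qquad m_t(x)=\KL\bigl(p_t(\cdot-x)\,\|\,p_t\bigr).
\]
All moments of $X_t$ are finite, $|\ln p_t(y)|=O(1+\|y\|^2)$ and $\|\nabla\ln p_t(y)\|=O(1+\|y\|)$, uniformly in $t$. This justifies the differentiations under the integral sign below. From $\partial_tp_t=\int(p_t(\cdot-x)-p_t)\,\nu(\mathrm{d}x)$ we get
\begin{equation}
F'(t)=\int m_t\dd\nu .
\label{eq:Fprime}
\end{equation}
By data processing $m_t(x)$ is non-increasing in $t$, so $F$ is concave. Define
\[
\Tc(\nu)=F'(1),\qquad T_d(s)=\frac1d\sup\Bigl\{\Tc(\nu):\int\|x\|^2\,\nu(\mathrm{d}x)\le ds\Bigr\}.
\]
We call the measures in this supremum admissible. They satisfy $\Tc(\nu)\le F(1)\le dC(s)$. Note also that $\Tc(t\nu)=tF'(t)$.

\begin{theorem}
\label{thm:poisson}
For every $d\ge1$ and $s>0$,
\[
\lim_{K\to\infty}\ \sup\ \frac Kd\,I(U_1;U_1+\dots+U_K+Z)=T_d(s),
\]
where the supremum is over all iid inputs satisfying \eqref{eq:power}. \hfill$\square$
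\end{theorem}
\begin{proof}
The upper bound is proved in Appendix \ref{app:poisson}. For the lower bound take an admissible $\nu$, discard any atom at $0$, and let $U$ have the law
\begin{equation}
(1-|\nu|/K)\,\delta_0+\nu/K .
\label{eq:sparse}
\end{equation}
Let $g(x,y)$ be $\ln(p_1(y-x)/p_1(y))$ clipped to $[-b,b]$, so that $g(0,y)=0$. Put
\[
u(y)=\int(e^{g(x,y)}-1)\,\nu(\mathrm{d}x),\qquad \Tc_g=\int\EE g(x,Y+x)\,\nu(\mathrm{d}x)-\EE u(Y).
\]
By dominated convergence $\Tc_g\to\Tc(\nu)$ as $b\to\infty$. For every $y$,
\begin{equation}
\EE\, e^{g(U,y)-u(y)/K}=(1+u(y)/K)\,e^{-u(y)/K}\le1 .
\label{eq:null}
\end{equation}
Let $Y_K=U_1+\dots+U_K+Z$. By the Poisson limit theorem, $Y_K$ and $Y_K-U_1$ converge in law to $Y$. Since $g$ and $u$ are bounded and continuous,
\begin{equation}
K\,\EE\bigl[g(U_1,Y_K)-u(Y_K)/K\bigr]\to\Tc_g .
\label{eq:mean}
\end{equation}
By \eqref{eq:null} and the Donsker--Varadhan inequality, the left side is at most $KI(U_1;Y_K)$.
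\end{proof}

Product laws give $T_{jd}(s)\ge T_d(s)$ for all integers $j\ge1$. Gaussian inputs give $T_1(s)\ge T_G(s)$, and this inequality is always strict.

\begin{theorem}
\label{thm:strict}
$T_1(s)>T_G(s)$ for every $s>0$. \hfill$\square$
\end{theorem}
\begin{proof}
See Appendix \ref{app:strict}.
\end{proof}

\subsection{Asymptotic Gap Analysis}
\begin{theorem}
\label{thm:main}
Fix $s_0>0$, and put $D=d\Delta(s)$ and $G^*=(\frac92D^2\ln D)^{1/3}$. As $D\to\infty$, uniformly over $d\ge1$ and $s\ge s_0$,
\[
d\,\bigl(C(s)-T_d(s)\bigr)=(1+o(1))\,G^* .
\]
\hfill$\square$
\end{theorem}

\begin{remark}
The formula balances two losses. Suppose that a block contains $N$ informative jumps on average. Each costs one nat. The same nat separates the entropy $\ln(e2^J/K_a)$ per symbol of the outer channel in \cite{FJC} from its cover-decoding rate $\ln(2^J/K_a)$. The number of jumps also fluctuates, and a margin of $z$ standard deviations costs $zD/\sqrt N$ nats. Overload is rare enough when $z^2=\frac23\ln D$, and
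\begin{equation}
\min_{N>0}\bigl(N+zD/\sqrt N\bigr)=3\,(z^2D^2/4)^{1/3}
\label{eq:min}
\end{equation}
then equals $G^*$. The converse has to extract both losses from an arbitrary $\nu$, whose jumps need not be decodable.
\end{remark}

The first lemma shows that two independent copies of an input interfere unless the input can be estimated well. We write $\mmse(X)=\EE\|X-\EE[X|X+Z]\|^2$.

\begin{lemma}
\label{lem:mmse}
Let $X,X'$ be iid in $\RR^d$ with all moments finite. Then
\[
2I(X;X+Z)-I(X+X';X+X'+Z)\ge\frac{\mmse(X)^4}{24\,d^3}.
\]
\hfill$\square$
\end{lemma}
\begin{proof}
See Appendix \ref{app:mmse}.
\end{proof}

The second lemma concerns a shift that stays almost equally detectable when the disturbance is doubled. Its log-likelihood ratio must be large and concentrated.

\begin{lemma}
\label{lem:shift}
Let $q$ be a positive density on $\RR^d$, let $p=q*q$, and let $V\sim p$. For $x\in\RR^d$ put $\ell=\ln(p(V)/p(V+x))$, $m=\EE\ell=\KL(p(\cdot-x)\|p)$ and $\tilde m=\KL(q(\cdot-x)\|q)$. If $\tilde m<\infty$, then
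\[
\EE|\ell-m|\le4(\tilde m-m)+4\qquad\text{and}\qquad m\le200\,(\tilde m-m)(1+\tilde m).
\]
\hfill$\square$
\end{lemma}
\begin{proof}
See Appendix \ref{app:shift}.
\end{proof}

Now fix $\nu$. By \eqref{eq:Fprime}, the loss of single-user decoding relative to joint decoding is
\begin{equation}
\Gamma=F(1)-\Tc(\nu)=\int\!\!\int_0^1\bigl(m_t(x)-m_1(x)\bigr)\dd t\ \nu(\mathrm{d}x).
\label{eq:Gamma}
\end{equation}
Let $q$ be the density of $X_{1/2}+Z/\sqrt2$, so that $q*q=p_1$. Put $\tilde m(x)=\KL(q(\cdot-x)\|q)\ge m_1(x)$. For a given $x$ define
\[
r_t(y)=\frac{p_t(y-x)}{p_t(y)},\qquad \bar r_t(z)=\EE\,r_t(X_t+z),\qquad \kappa_t(x)=\EE\bigl[\bar r_t(Z)\ln\bar r_t(Z)\bigr]\ge0 .
\]
The last quantity measures how well the noise alone can imitate the jump $x$. For $0<\eta<1$ we call $x\ne0$ \emph{$\eta$-regular} if
\[
\tilde m(x)-m_1(x)+\int_0^{1/2}\kappa_t(x)\dd t\le\eta\,m_1(x).
\]
Let $\Rc$ be the set of $\eta$-regular points. When $\Gamma$ is small they carry almost all of the rate.

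\begin{lemma}
\label{lem:irregular}
$\displaystyle\int_{\Rc^c}m_1\dd\nu\le\frac2\eta\Bigl(\Gamma+(24\,d^3\Gamma)^{1/4}\Bigr)$. \hfill$\square$
\end{lemma}
\begin{proof}
Concavity gives $2F(1/2)\le2F(1)-\Tc(\nu)=F(1)+\Gamma$. By Lemma \ref{lem:mmse}, $\Ec=\mmse(X_{1/2})$ is therefore at most $(24d^3\Gamma)^{1/4}$.

Let $\tilde F(t)=I(X_t;X_t+Z/\sqrt2)$. This function is concave, and the analogue of \eqref{eq:Fprime} gives $\int\tilde m\dd\nu=\tilde F'(1/2)\le2\tilde F(1/2)$. The derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean-square error \cite{GSV}, and that error decreases with the ratio. Hence $\tilde F(1/2)\le F(1/2)+\Ec/2$, and
\begin{equation}
\int(\tilde m-m_1)\dd\nu\le2\Gamma+\Ec .
\label{eq:irr1}
\end{equation}

Next, let $\mathrm{Ent}(f)=\EE[f(Z)\ln f(Z)]-\EE f(Z)\ln\EE f(Z)$. This functional is convex, and the Gaussian logarithmic Sobolev inequality \cite{Gro} states that $\mathrm{Ent}(f)\le\frac12\EE[\|\nabla f(Z)\|^2/f(Z)]$. Apply it to $r_t(X_t+\cdot)$ and average over $X_t$. With $\zeta_t=\nabla\ln p_t$ this gives
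\[
2\kappa_t(x)\le j_t(x):=\int\|\zeta_t(y-x)-\zeta_t(y)\|^2p_t(y-x)\dd y .
\]
The Fisher information $\mathcal{J}(t)=\int\|\zeta_t\|^2p_t$ has derivative
\[
\mathcal{J}'(t)=\int\bigl(2\langle\zeta_t,\nabla\partial_tp_t\rangle-\|\zeta_t\|^2\partial_tp_t\bigr)\dd y=-\int j_t\dd\nu .
\]
Since $\zeta_t(X_t+Z)=-\EE[Z|X_t+Z]$, we also have $\mathcal{J}(t)=d-\mmse(X_t)$. It follows that $\int\!\int_0^{1/2}\kappa_t\dd t\dd\nu\le\Ec/2$. Together with \eqref{eq:irr1} and the definition of $\Rc$, this proves the lemma.
\end{proof}

The next lemma is the central step. Every regular jump costs one nat.

\begin{lemma}
\label{lem:nat}
There is a universal function $\epsilon(\eta)$, tending to $0$ as $\eta\to0$, such that every $\eta$-regular $x$ satisfies
\[
\int_0^1\bigl(m_t(x)-m_1(x)\bigr)\dd t\ge1-\epsilon(\eta).
\]
\hfill$\square$
\end{lemma}
\begin{proof}
The idea is that two disjoint sets of jumps are unlikely to both look as if they contained $x$. The sets that do so form an almost intersecting family, and such a family is small.

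Let $\eta$ be small and write $m=m_1(x)>0$. All implied constants are universal. Lemma \ref{lem:shift} gives $1\le200\eta(1+2m)$, so $1/m=O(\eta)$.

For an interval $A\subseteq[0,1]$ of length $t$ let $R_A=r_t(X_A+Z)$, and let $Q_A$ be the probability measure with density $R_A$ with respect to $\PP$. Write $R$ and $Q$ when $A=[0,1]$. Under $Q_A$ the vector $X_A+Z$ has density $p_t(\cdot-x)$, while the jumps outside $A$ keep their law and are independent of it. So $Y$ has density $p_1(\cdot-x)$, and
\begin{equation}
\KL(Q_A\|Q)=m_t(x)-m .
\label{eq:KLA}
\end{equation}
Let $E_A$ be the event that $R\le e^{1.1m}$ and $R_A\ge e^{0.8m}$. If $t<1/2$, we also require $\bar r_t(Z)\le e^{0.2m}$.

\emph{The event $E_A$ is likely under $Q_A$.} Under $Q_A$ the variable $\ln R$ has the law of $\ell$ in Lemma \ref{lem:shift}. Therefore
\[
\EE_{Q_A}|\ln R-m|\le4\eta m+4,\qquad \EE_{Q_A}[R/R_A]=1,\qquad \EE_{Q_A}(\ln\bar r_t(Z))_+\le\kappa_t(x)+1 .
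\]
Call $t\in(0,1/2)$ good if $\kappa_t(x)\le\sqrt\eta\,m$. The remaining values of $t$ in $(0,1/2)$ have measure at most $\sqrt\eta$. By Markov's inequality, $Q_A(E_A)\ge1-\delta$ with $\delta=O(\sqrt\eta)$, whenever the length of $A$ is good or exceeds $1/2$.

\emph{Disjoint intervals exclude each other under $Q$.} Let $A$ and $A'$ be disjoint, with $A$ of length $t<1/2$. Given $Z$, the variables $R_A$ and $R_{A'}$ are independent under $\PP$. Hence
\begin{equation}
Q(E_A\cap E_{A'})\le e^{1.1m}e^{-1.6m}\,\EE\bigl[R_AR_{A'}\mathbf{1}\{\bar r_t(Z)\le e^{0.2m}\}\bigr]\le e^{-0.3m}=:\beta .
\label{eq:disjoint}
\end{equation}

\emph{The event $E_A$ is unlikely under $Q$.} We use the spectral proof of the biased Erd\H{o}s--Ko--Rado theorem, as in \cite{Fri}. Fix $t<1/2$, and let $A=[0,t]$, $A'=(t,2t]$ and $\psi=Q(E_A)$. Condition on $Z$ and on the number and sizes of the jumps. These data determine $R$, so the jump times are still iid uniform under $Q$.

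Let $\xi_i$ and $\xi_i'$ indicate that jump $i$ falls in $A$ and in $A'$, respectively. Then $\mathbf{1}_{E_A}=\omega(\xi)$ and $\mathbf{1}_{E_{A'}}=\omega(\xi')$ for the same Boolean function $\omega$. The pairs $(\xi_i,\xi_i')$ are independent, have Bernoulli$(t)$ marginals, and have correlation $-t/(1-t)$. Let $\mu$ be the mean of $\omega$ and expand $\omega$ in the $t$-biased Fourier basis. The conditional probability of $E_A\cap E_{A'}$ is
\[
\sum_I\hat\omega(I)^2\Bigl(\frac{-t}{1-t}\Bigr)^{|I|}\ge\mu^2-\frac t{1-t}\,\mu(1-\mu)=\frac{\mu(\mu-t)}{1-t}.
\]
Jensen's inequality and \eqref{eq:disjoint} give $\psi(\psi-t)\le\beta$, so $\psi\le t+\sqrt\beta$. By \eqref{eq:disjoint} again, $\psi'=Q(E_{(t,1]})$ is at most $1-\psi+\beta$. Consequently
\[
\psi\psi'\le\psi(1-\psi)+\beta\le t(1-t)+2\sqrt\beta .
\]

\emph{Conclusion.} Apply data processing to \eqref{eq:KLA} for the intervals $[0,t]$ and $(t,1]$. For good $t$ we obtain
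\[
(m_t(x)-m)+(m_{1-t}(x)-m)\ge(1-\delta)\ln\frac1{t(1-t)+2\sqrt\beta}-2h_2(\delta).
\]
For all other $t$ the left side is non-negative. Integrate over $0<t<1/2$. The numbers $\delta$ and $\beta$ and the measure of the excluded set tend to $0$ with $\eta$, and $\int_0^{1/2}\ln\frac1{t(1-t)}\dd t=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, converse]
Write $C=C(s)$. Since $s\ge s_0$, both $d$ and $dC$ are $O(D)$. Let $\nu$ be admissible and let $G=dC-\Tc(\nu)$. We may assume $G\le G^*$, and then $\Gamma\le G^*$. Take $\eta=D^{-1/20}$. Lemmas \ref{lem:irregular} and \ref{lem:nat} and \eqref{eq:Gamma} give
\begin{equation}
\Tc_\Rc:=\int_\Rc m_1\dd\nu=dC-o(D),\qquad \Gamma\ge(1-o(1))\,\nu(\Rc).
\label{eq:first}
\end{equation}

Let $N=\lceil\max\{\nu(\Rc),\sqrt D\}\rceil$, so that $N=O(G^*)$. Add an atom at $0$ to the restriction of $\nu$ to $\Rc$, so that the resulting measure $\nu_1$ has mass $N$. In law,
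\[
X_1=W+U_1+\dots+U_M,
\]
where $W$ is the sum of the jumps with sizes outside $\Rc$, the $U_i$ have law $\nu_1/N$, and $M$ is Poisson with mean $N$. We use \eqref{eq:phi} with these variables. Conditioning on $M$ gives
\begin{equation}
\EE\varphi(M)\le F(1)\le\EE\varphi(M)+H(M).
\label{eq:count}
\end{equation}

Let $q_k$ be the density of $Y$ given $M=k$. Compare the pair $(M+1,Y+x)$ with $(M,Y)$. Data processing and the chain rule give
\[
m_1(x)\le\EE\ln\frac{M+1}N+\sum_k\PP(M=k)\,\KL\bigl(q_k(\cdot-x)\|q_{k+1}\bigr).
\]
The first term is at most $1/N$ by Jensen's inequality. Averaged over $x\sim\nu_1/N$, the last divergence equals $\sigma_k$. Hence
\begin{equation}
\Tc_\Rc\le1+N\EE\sigma_M=1+\EE[M\sigma_{M-1}].
\label{eq:TR}
\end{equation}
Removing the regular jumps can only increase $m_1(x)$. So $\Tc(\nu)-\Tc_\Rc\le\Tc(\nu|_{\Rc^c})\le\varphi(0)$.

Put $\chi(0)=0$ and $\chi(k)=\varphi(k)-\varphi(0)-k\sigma_{k-1}$. By concavity $\chi$ is non-negative and non-decreasing. The preceding bounds give $\EE\chi(M)\le\Gamma+1$.

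Fix $0<\tau<2/3$, and let $z^2=\tau\ln D$ and $k=N+\lfloor z\sqrt N\rfloor$. By Stirling's formula $\PP(M\ge k)\ge e^{-(1+o(1))z^2/2}$. Therefore
\[
\chi(k)\le(G^*+1)D^{\tau/2+o(1)}=o(D).
\]
By Jensen's inequality, $\chi\ge0$ and \eqref{eq:TR},
\[
\varphi(k)-\varphi(0)\ge\EE\varphi(M)-\varphi(0)\ge\Tc_\Rc-1 .
\]
With \eqref{eq:first} it follows that $k\sigma_{k-1}\ge dC-o(D)$. Since $k/N\to1$, also $N\sigma_{k-1}\ge dC-o(D)$.

Thus $\varphi$ keeps its full slope up to $k$. On the other hand, the power constraint gives
\[
\varphi(k)\le dC(sk/N)\le dC+\frac{k-N}N\,dT_G(s).
\]
Consequently
\[
\varphi(N)\le\varphi(k)-(k-N)\sigma_{k-1}\le dC-(1-o(1))\frac{zD}{\sqrt N}.
\]
By \eqref{eq:count} and Jensen's inequality, $F(1)\le\varphi(N)+O(\ln D)$. Using \eqref{eq:first} once more,
\[
G=\Gamma+dC-F(1)\ge(1-o(1))\Bigl(N+\frac{zD}{\sqrt N}\Bigr)-O(\sqrt D).
\]
Apply \eqref{eq:min} and let $\tau\uparrow2/3$. This gives $G\ge(1-o(1))G^*$.
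\end{proof}

\section{Optimizing the Dictionary}
\label{sec:opt}
We now construct a measure that meets the converse. Its jumps are the words of a short Gaussian code in which sums of $k$ words can be decoded. The error analysis follows the information-density method of \cite{Pol}.

\begin{proof}[Proof of Theorem \ref{thm:main}, achievability]
Put
\[
N=\lceil G^*/3\rceil,\qquad z^2=\tfrac23\ln D,\qquad k=N+\lceil z\sqrt N\rceil,\qquad C_j=dC(js/N),\qquad w=C_k/k .
\]
Then $zD/\sqrt N=(2+o(1))N$ and $w=D^{1/3+o(1)}$. Draw
\[
\Omega=\bigl\lfloor k\exp(w-1-2D^{3/5}/k)\bigr\rfloor
\]
independent words $c_i\sim\mathcal{N}(0,(s/N)\Id_d)$, and write $c(\Ac)=\sum_{i\in\Ac}c_i$.

\emph{Decoding $k$ words.} Choose $k$ independent uniform indices. They are distinct except with probability at most $k^2/\Omega=o(k^{-2})$. Condition on their set $\Ac_*$, and decode $c(\Ac_*)+Z$ to the nearest sum of $k$ distinct words. For $\Ac\subseteq\Ac_*$ of size $j$ let
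\[
\iota(\Ac)=C_j+\frac{\|c(\Ac)+Z\|^2}{2(1+js/N)}-\frac{\|Z\|^2}2
\]
be the information density between $c(\Ac)$ and $c(\Ac)+Z$.

Let $\Ac'\subset\Ac''$ have sizes $j'<j''$, and put $\Theta=C_{j''}-C_{j'}$. Factoring the difference of two squares shows that $\iota(\Ac'')-\iota(\Ac')$ has the law of $\Theta+\theta\langle Z_1,Z_2\rangle$. Here $Z_1,Z_2$ are independent standard Gaussian vectors and $\theta^2=1-e^{-2\Theta/d}\le\min\{1,2\Theta/d\}$. For $0<\lambda<1$ we have $\ln\EE e^{\lambda\langle Z_1,Z_2\rangle}\le d\lambda^2/(2(1-\lambda))$. Chernoff's bound therefore gives
\begin{equation}
\PP\bigl(|\iota(\Ac'')-\iota(\Ac')-\Theta|>2\sqrt{\Theta v}+v\bigr)\le2e^{-v}\qquad(v>0).
\label{eq:dev}
\end{equation}

There is $a=a(s_0)\in(0,1)$ with $2C(x/2)\ge(1+a)C(x)$ for all $x\ge s_0$. By concavity, $C_j\ge(1+a)jw$ for $j\le k/2$, and $C_k-C_j\le(1-a)(k-j)w$ for $j>k/2$. Let $j^*=\min\{j,k-j\}$. Apply \eqref{eq:dev} to the following pairs:
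\begin{itemize}
\item $(\emptyset,\Ac)$ with $v=3j^*\ln k$, for $1\le j\le k/2$;
\item $(\Ac,\Ac_*)$ with $v=3j^*\ln k$, for $k/2<j<k$;
\item $(\emptyset,\Ac_*)$ with $v=3\ln k$.
\end{itemize}
We have $\ln k=o(w)$ and $\binom kj\le k^{j^*}$. So for large $D$, except with probability $O(k^{-2})$, every non-empty $\Ac$ satisfies
\[
\iota(\Ac)\ge\gamma_j:=jw+\tfrac a2j^*w-D^{3/5}\mathbf{1}\{j>k/2\}.
\]

A decoding error replaces some $\Ac$ by a set $\mathcal{B}$ of $j$ untransmitted words. The information density between $c(\mathcal{B})$ and $c(\Ac)+Z$ is then at least $\iota(\Ac)$. These two vectors are independent, so their information density reaches $\gamma_j$ with probability at most $e^{-\gamma_j}$. Using $\binom\Omega j\le(e\Omega/j)^j$ and $(k/j)^j\le\binom kj$, the number of pairs $(\Ac,\mathcal{B})$ is at most
\[
\exp\bigl(jw-2D^{3/5}j/k+2j^*\ln k\bigr).
\]
The union bound contributes at most $e^{-aw/4}$ for each $j<k$, and $e^{-D^{3/5}}$ for $j=k$. The average error probability is therefore $O(k^{-2})$.

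Put $\delta=N^{-1/2}$. By the inequalities of Markov and Chebyshev, some code has error probability at most $1/k$ and average word energy at most $(1+\delta)ds/N$. Fix this code, and let the $U_i$ in \eqref{eq:phi} be uniform on it. Fano's inequality for a list of size $k$ gives
\[
\sigma_{k-1}\ge\ln(\Omega/k)-h_2(1/k)-k^{-1}\ln\Omega=w-1-o(1).
\]

\emph{A Poisson number of words.} Let $\nu=(N/\Omega)\sum_i\delta_{c_i}$, and let $M_t$ be Poisson with mean $tN$. The measure $(1-\delta)\nu$ is admissible. Chernoff's bound gives $\PP(M_1\ge k)=O(D^{-1/3})$. So for $t\le1$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\EE\varphi(M_t)=N\EE\sigma_{M_t}\ge N\sigma_{k-1}\PP(M_1<k)\ge Nw-N-o(N).
\]
Use the concavity of $F$ and the bounds \eqref{eq:count} at the times $1$ and $1-\delta$. Since $H(M_{1-\delta})/\delta$ and $\delta Nw$ are $o(N)$,
\[
\Tc((1-\delta)\nu)=(1-\delta)F'(1-\delta)\ge(1-\delta)\frac{F(1)-F(1-\delta)}\delta\ge Nw-N-o(N).
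\]
Finally, $Nw=dC(vs)/v$ with $v=k/N$, and the derivative of $C(vs)/v$ in $v$ is $-\Delta(vs)/v^2$. Since $0\le\Delta(vs)-\Delta(s)\le\frac12\ln v\to0$,
\[
Nw=dC(s)-(1+o(1))\,zD/\sqrt N=dC(s)-(2+o(1))N .
\]
Thus $dT_d(s)\ge dC(s)-(3+o(1))N$, as required.
\end{proof}

\section{Hard Decision}
\label{sec:hard}
We return to the full dictionary and show that $T_d(s)$ is its detection threshold.

\begin{theorem}
\label{thm:greedy}
Consider the limit of Section \ref{sec:coding}, with independent uniform indices.
\begin{enumerate}
\item If $\rho<T_d(s)$, there are $d$-block ensembles and one-pass decoders with budget $2K_a$ for which $p_\text{md}\to0$.
\item If $\rho>T_d(s)$, then $p_\text{md}\to1$ for every sequence of $d$-block ensembles and greedy decoders with budget $\Lambda\le K_a^{1+o(1)}$.
\end{enumerate}
\hfill$\square$
\end{theorem}
\begin{proof}
Call a pair $(k,l)$ \emph{single} if no other user has the index $i_k(l)$ in section $l$. A pair fails to be single with probability at most $K_a2^{-J}\to0$. Note also that $n/K\to\infty$.

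1) Choose an admissible $\nu$, a function $g$ as in the proof of Theorem \ref{thm:poisson}, and $\rho'$ with $\rho<\rho'<\Tc_g/d$. Use the block law \eqref{eq:sparse}. Centering this law shifts the columns and $\yv$ by known vectors, so we analyse the uncentered version. A column with blocks $a_i$ receives the score
\[
\sum_{i=1}^{n/d}\bigl(g(a_i,y_i)-u(y_i)/K\bigr)-\rho'n/K ,
\]
where $y_i$ is the $i$-th block of $\yv$.

An unused column is independent of $\yv$. By \eqref{eq:null} its score is positive with probability at most $e^{-\rho'n/K}=o(K_a2^{-J})$. Hence a given section has more than $2K_a$ positive scores with probability $o(1)$.

Now condition on indices for which a given pair and all but $o(K)$ other pairs are single. This covers probability $1-o(1)$. The colliding columns affect a given block with probability $o(1)$, so \eqref{eq:mean} remains valid. The summands in the score of the given column are iid, with mean $(\Tc_g+o(1))/K$ and second moment $O(1/K)$. By Chebyshev's inequality its score is positive with probability $1-o(1)$.

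2) Take any sufficiently small $\delta>0$ and $\rho'$ with $T_d(s)/(1-3\delta)<\rho'<\rho$. Put $j=\lceil\delta K\rceil$. Condition on the set $\Kc$ of single pairs, and on the indices and columns of the other pairs. We may assume $|\Kc|\ge(1-\delta)K$. Let $\yv'$ be $\yv$ minus the contribution of those other pairs.

For $\Dc\subseteq\Kc$ of size $j$, delete the columns of $\Kc\setminus\Dc$ from the dictionary and run the decoder on the same $\yv$. Let $E_\Dc$ be the event that this run selects all columns of $\Dc$. Deleting columns does not change a greedy run before one of them would have been selected. So if the true run selects $j$ columns of $\Kc$, then $E_\Dc$ holds for the first $j$ of them.

Fix $\Dc$, and let $\iota$ be the information density between its columns and $\yv'$. Consider the modified law in which $\yv'$ keeps its marginal but is independent of the indices and the undeleted columns. The true law of these variables has density $e^\iota$ with respect to the modified law.

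Under the modified law, given the indices outside $\Dc$, the run is independent of the indices of $\Dc$. The latter are drawn without replacement, each from at least $2^J-K_a$ positions. So $E_\Dc$ has modified probability at most
\[
\Bigl(\frac\Lambda{2^J-K_a}\Bigr)^j\le e^{-n\delta(\rho-o(1))},
\]
and therefore
\begin{equation}
\PP(E_\Dc)\le\PP(\iota>n\delta\rho')+e^{-n\delta(\rho-\rho'-o(1))}.
\label{eq:ED}
\end{equation}

Let $k_0=\lfloor(1-3\delta)K\rfloor$. By concavity and Theorem \ref{thm:poisson}, applied with $k_0$ summands,
\[
\EE\iota=\frac nd\bigl(\varphi(|\Kc|)-\varphi(|\Kc|-j)\bigr)\le\frac{nj}d\,\sigma_{k_0-1}\le n\delta\,\frac{T_d(s)+o(1)}{1-3\delta}.
\]
Moreover, $\iota$ is a sum of $n/d$ iid terms. Each term is a difference of two variables of the form $-\ln q(V)$, with $V\sim q$, $q\le1$ and $\EE\|V\|^2\le d(1+s)$. Splitting according to whether $\|V\|\le e^{v/(d+2)}$ gives
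\[
\PP(-\ln q(V)>v)\le c(d,s)\,e^{-2v/(d+2)} .
\]
The terms are thus sub-exponential, uniformly over the ensembles. Bernstein's inequality and \eqref{eq:ED} give $\PP(E_\Dc)\le e^{-c'n}$ for some $c'>0$ and all large $n$. There are at most $2^K=e^{o(n)}$ sets $\Dc$. Hence $1-p_\text{md}\le\delta+o(1)$, and $\delta$ was arbitrary.
\end{proof}

\begin{remark}
In part 1) the terms $u(y_i)/K$ are common to all columns, and an uncentered column has $O(J)$ non-zero blocks on average. Computing all scores takes $O(LJ2^J)$ evaluations of $g$ and $u$ in expectation. The cost of one evaluation depends on $\nu$ and can be very large for the measures of Section \ref{sec:opt}.
\end{remark}

\section{Analysis of the concatenated scheme}
\label{sec:conc}
The largest outer rate in \cite{FJC} is $1-1/\alpha$. At this rate the inner load $\rho$ equals $S\ln2$.

\begin{corollary}
\label{cor:conc}
In the limit of Section \ref{sec:coding} let also $L\to\infty$, at any speed. Let the outer code be uniformly random, with limiting rate $R_\text{out}\in(0,1-1/\alpha]$.
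\begin{enumerate}
\item Every sum-rate $0<S<T_d(s)\log_2e$ is achievable with $P_e\to0$ for a suitable $R_\text{out}$, a $d$-block ensemble and a one-pass inner decoder.
\item Let $S>T_d(s)\log_2e$ and fix $\epsilon>0$. Then $P_e\to1$ for all $d$-block ensembles, all greedy inner decoders with budget $K_a^{1+o(1)}$, and all outer decoders that output only codewords with at least $\epsilon L$ symbols in the lists $\Sc_l$.
\end{enumerate}
\hfill$\square$
\end{corollary}
\begin{proof}
Since $B/\log_2K_a\to\infty$, the messages are distinct with probability $1-o(1)$. So Theorem \ref{thm:greedy} applies.

For 1), choose $R_\text{out}<1-1/\alpha$ close enough to $1-1/\alpha$ that $\rho<T_d(s)$. Then choose $\epsilon>0$ with $R_\text{out}<(1-\epsilon)(1-1/\alpha)$. Output the codewords with at least $(1-\epsilon)L$ symbols in the lists, keeping at most $K_a$ of them. A transmitted word fails this test with probability at most $p_\text{md}/\epsilon$, on average over the users. The expected number of other words that pass is at most $2^{B+L}(2K_a2^{-J})^{(1-\epsilon)L}\to0$.

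For 2), we have $\rho\ge S\ln2>T_d(s)$. Markov's inequality gives $1-P_e\le(1-p_\text{md})/\epsilon+o(1)\to0$.
\end{proof}

Two special cases of Theorem \ref{thm:main} describe the size of this threshold.

\begin{corollary}
For iid entries and $s\to\infty$,
\[
T_1(s)=\tfrac12\ln(1+s)-(1+o(1))\bigl(\tfrac98(\ln s)^2\ln\ln s\bigr)^{1/3}.
\]
For fixed $s>0$ and $d\to\infty$,
\[
T_d(s)=\tfrac12\ln(1+s)-(1+o(1))\Bigl(\frac{9\Delta(s)^2\ln d}{2d}\Bigr)^{1/3}.
\]
Moreover, $T_G(s)<T_d(s)<C(s)$ for all $d\ge1$ and $s>0$. \hfill$\square$
\end{corollary}
\begin{proof}
The expansions follow from Theorem \ref{thm:main}. The strict inequalities follow from Theorem \ref{thm:strict}, the bounds $T_1\le T_d\le T_{jd}$, and the second expansion for large $j$.
\end{proof}

\section{Summary and Outlook}
The ceiling of $0.72$ bits for the flat-power scheme of \cite{FJC} can be removed by changing the dictionary. Sparse iid entries and a single detection pass reach the full pre-log, and iid blocks approach the Shannon limit at every fixed signal-to-noise ratio. For greedy decoders with lists of size $K_a^{1+o(1)}$, we found the exact leading term of the remaining gap in both regimes. It depends on the channel only through the distance $\Delta(s)$ between the two thresholds in \eqref{eq:two}.

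These results are asymptotic, and the number of users tends to infinity before $d$ or $s$ does. We do not claim a gain at the finite parameters simulated in \cite{FJC}. It remains open whether soft message passing can exceed $T_d(s)$ on a $d$-block ensemble, and which law of the entries is best at moderate $s$.

\appendices
\section{Upper bound in Theorem \ref{thm:poisson}}
\label{app:poisson}
The laws with second moment at most $ds$ form a weakly compact set, and $h(X+Z)$ is weakly continuous on it. Indeed, weak convergence makes the densities $q\le1$ of $X+Z$ converge pointwise, which handles the entropy integral on any ball. Outside a large ball,
\[
0\le-q\ln q\le(d+1)\,q\ln\|y\|+\|y\|^{-d-1},
\]
and the integral of the right side is uniformly small.

For each $K$ let $U$ satisfy \eqref{eq:power}; we may center it. Let $U'$ be its conditional expectation on a finite partition, chosen so that $\EE\|U-U'\|^2\le K^{-2}$. Let $\nu_K$ be $K$ times the law of $U'$. This measure is admissible, and we write $F_K$ for its function $F$.

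Fix $t\in(0,1]$. Replacing $\lfloor tK\rfloor$ summands by their approximations changes the sum by at most $1/K$ in mean square. The characteristic function $\phi$ of $U'$ satisfies $|\phi(v)-1|\le ds\|v\|^2/(2K)$, so
\[
\phi(v)^{\lfloor tK\rfloor}-e^{tK(\phi(v)-1)}\to0\qquad\text{for every }v.
\]
Compactness and continuity give $\varphi(\lfloor tK\rfloor)-F_K(t)\to0$. For $t<1$, concavity now yields
\[
K\sigma_{K-1}\le\frac{\varphi(K)-\varphi(\lfloor tK\rfloor)}{1-t}\le F_K'(t)+o(1)=\frac{\Tc(t\nu_K)}t+o(1)\le\frac{dT_d(s)}t+o(1).
\]
Let $K\to\infty$ and then $t\uparrow1$.

\section{Proof of Theorem \ref{thm:strict}}
\label{app:strict}
We use a Hermite expansion in the spirit of \cite{AZ}. Fix $a>0$ and a small $\epsilon>0$. Consider a Brownian motion of variance $s-\epsilon a^2$ per unit time, plus an independent centered Poisson process with rate $\epsilon$ and jump size $a$. Let $p=p_{\epsilon,t}$ be the density of its value at time $t$ plus $Z$, and let $v=1+ts$. The entropy of $p$ is $\frac12\ln(2\pi ev)-\Xi(\epsilon,t)$, where $\Xi=\KL(p\|\mathcal{N}(0,v))$.

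The function $\Xi$ is smooth on $[0,\epsilon_0]\times[1/2,2]$ for small $\epsilon_0$. To see this, note that each parameter derivative of $p$ is a finite combination of $y$-derivatives of $p$, shifted by non-negative multiples of $a$. The centered Poisson part is bounded below, so $p(y-a)/p(y)=O(e^{a|y|})$. The functions $p^{(j)}/p$ and $\ln p$ grow at most polynomially, while $p$ decays faster than every exponential. These bounds are uniform in the parameters, so we may differentiate under the integral sign.

Take the increments of the process over intervals of length $1/K$ as inputs in Theorem \ref{thm:poisson}. This gives $T_1(s)\ge T_G(s)-\partial_t\Xi(\epsilon,1)$. At $\epsilon=0$ the density $p$ is Gaussian, and
\[
\frac{\partial_\epsilon p(y)}{p(y)}=t\sum_{k\ge3}\frac{(a/\sqrt v)^k}{k!}\,\mathrm{He}_k(y/\sqrt v),
\]
where $\mathrm{He}_k$ is the $k$-th Hermite polynomial. So $\Xi$ and $\partial_\epsilon\Xi$ vanish at $\epsilon=0$, while $\partial_\epsilon^2\Xi(0,t)=t^2\sum_{k\ge3}(a^2/v)^k/k!$. Therefore
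\[
\partial_t\Xi(\epsilon,1)=\frac{\epsilon^2}2\sum_{k\ge3}\Bigl(2-\frac{ks}{1+s}\Bigr)\frac{a^{2k}}{k!\,(1+s)^k}+O(\epsilon^3).
\]
All but finitely many coefficients are negative, so the series is negative for large $a$. For such $a$ and small $\epsilon$ we get $\partial_t\Xi(\epsilon,1)<0$.

\section{Proof of Lemma \ref{lem:mmse}}
\label{app:mmse}
Let $\Ec=\mmse(X)$ and $\mathbf{X}=(X,X')$. Let $\mathbf{H}$ be the $2d\times2d$ matrix that swaps the two halves of a vector. For $0\le\lambda\le1$ observe $(\Id+\lambda\mathbf{H})^{1/2}\mathbf{X}$ in standard Gaussian noise. Let $I(\lambda)$ be the mutual information and $\Phi$ the posterior covariance matrix of $\mathbf{X}$. The left side of the lemma is $I(0)-I(1)$, and $I$ is continuous by the argument of Appendix \ref{app:poisson}.

For a channel matrix $\mathbf{G}$ and standard Gaussian noise, the gradient formula of \cite{PV} and \cite[Theorem 2]{PP} read
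\[
\mathrm{d}I=\tfrac12\tr\bigl(\EE[\Phi]\,\mathrm{d}(\mathbf{G}^\top\mathbf{G})\bigr),\qquad \mathrm{d}\EE[\Phi]=-\EE\bigl[\Phi\,\mathrm{d}(\mathbf{G}^\top\mathbf{G})\,\Phi\bigr].
\]
So $I''(\lambda)=-\frac12\EE\tr(\Phi\mathbf{H}\Phi\mathbf{H})$ for $\lambda<1$. Also $I'(0)=0$, because $\Phi$ is block diagonal at $\lambda=0$.

For $\lambda<1$ the observation is equivalent to
\[
O=(X+\lambda X'+\xi,\ X'+\lambda X+\xi'),
\]
where $\xi=\sqrt\lambda Z+\sqrt{1-\lambda}Z_1$ and $\xi'=\sqrt\lambda Z+\sqrt{1-\lambda}Z_2$ for independent standard Gaussian vectors $Z,Z_1,Z_2$. By Bayes' rule, the law of $X$ given $(O,X')$ is its law given $X+\xi$. The symmetric statement holds for $X'$. Put
\[
V=X-\EE[X|X+\xi],\quad V'=X'-\EE[X'|X'+\xi'],\quad \Sigma=\EE[VV^\top|O],\quad \Sigma'=\EE[V'V'^\top|O].
\]
The law of total covariance gives $\Phi\succeq\diag(\Sigma,0)$ and $\Phi\succeq\diag(0,\Sigma')$. Hence
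\begin{equation}
\tr(\Phi\mathbf{H}\Phi\mathbf{H})\ge\tr(\Sigma\Sigma').
\label{eq:trace}
\end{equation}

The errors $V$ and $V'$ are correlated through $Z$. Since $V$ is orthogonal to every function of $X+\xi$, we have $\EE\langle V,\xi\rangle=-\EE\langle V,X\rangle=-\Ec$. From $\EE[Z|X,\xi]=\sqrt\lambda\,\xi$ we get $\EE\langle V,Z\rangle=-\sqrt\lambda\,\Ec$. Given $Z$, the vectors $V$ and $V'$ are iid. By the Cauchy--Schwarz inequality,
\[
\EE\langle V,V'\rangle=\EE\bigl\|\EE[V|Z]\bigr\|^2\ge\lambda\Ec^2/d .
\]
On the other hand, the conditional second-moment matrix of $(V,V')$ is positive semidefinite. So $\EE[VV'^\top|O]=\Sigma^{1/2}\mathbf{K}\,\Sigma'^{1/2}$ for a matrix $\mathbf{K}$ of operator norm at most one. Its Frobenius norm is at most $\sqrt d$, and therefore
\[
\EE[\langle V,V'\rangle|O]\le\sqrt{d\,\tr(\Sigma\Sigma')} .
\]
By Jensen's inequality $\EE\tr(\Sigma\Sigma')\ge\lambda^2\Ec^4/d^3$. With \eqref{eq:trace} we conclude that
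\[
I(0)-I(1)=-\int_0^1(1-\lambda)I''(\lambda)\dd\lambda\ge\frac{\Ec^4}{2d^3}\int_0^1(1-\lambda)\lambda^2\dd\lambda=\frac{\Ec^4}{24d^3}.
\]

\section{Proof of Lemma \ref{lem:shift}}
\label{app:shift}
Let $V_1,V_2$ be iid with density $q$, and let $V=V_1+V_2$. Put $r(y)=q(y-x)/q(y)$, $\delta=\tilde m-m$ and $\Psi(u)=u\ln u-u+1$. We write $\EE_0$ for expectation over $(y_1,y_2)\sim q\otimes q$, and $r_i=r(y_i)$.

Choose $i\in\{1,2\}$ with probability $w_i(V_1,V_2)$ and add $x$ to $V_i$. For every such rule the sum has density $p(\cdot-x)$. The modified pair has density
\[
\varrho=w_1(y_1-x,y_2)\,r_1+w_2(y_1,y_2-x)\,r_2
\]
with respect to $q\otimes q$. By data processing, $m\le\EE_0[\varrho\ln\varrho]=\EE_0\Psi(\varrho)$. We use three rules, together with the convexity bound
\begin{equation}
(a+b)\ln(a+b)\le a\ln(2a)+b\ln(2b).
\label{eq:convex}
\end{equation}

\emph{First rule.} Let $\ell_i=\ln r(V_i+x)$, and choose the index with the smaller $\ell_i$. By \eqref{eq:convex},
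\[
m\le\EE\min\{\ell_1,\ell_2\}+\ln2=\tilde m-\tfrac12\EE|\ell_1-\ell_2|+\ln2 .
\]
Hence $\EE|\ell_1-\tilde m|\le\EE|\ell_1-\ell_2|\le2\delta+2\ln2$. A change of measure gives $\EE e^{\ell-\ell_1}=1$, so
\[
\EE|\ell-\ell_1|=\delta+2\EE(\ell-\ell_1)_+\le\delta+2 .
\]
The triangle inequality gives $\EE|\ell-m|\le4\delta+4$.

\emph{Second rule.} Choose the index by a fair coin, so that $\varrho=(r_1+r_2)/2$. The inequality $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$ implies
\[
\frac{\Psi(a)+\Psi(b)}2-\Psi\Bigl(\frac{a+b}2\Bigr)\ge\frac{(\sqrt a-\sqrt b)^2}4 .
\]
Let $H=\EE_0(\sqrt{r_1}-1)^2=2-2\EE_0\sqrt{r_1}$. Then
\[
4\delta\ge\EE_0(\sqrt{r_1}-\sqrt{r_2})^2=2-2(\EE_0\sqrt{r_1})^2\ge H .
\]

\emph{Third rule.} Choose index $1$ unless $r(V_1+x)>4$. Then $\varrho=a+br_2$, where $a=r_1\mathbf{1}\{r_1\le4\}$ and $b=\mathbf{1}\{r(y_1+x)>4\}$ depend only on $y_1$. For $u>4$ we have $(\sqrt u-1)^2\ge u/4>1=\Psi(0)$. For $u\le4$ we have $\Psi(u)\le(u-1)^2\le9(\sqrt u-1)^2$. Therefore
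\[
\EE_0b=\EE_0[r_1\mathbf{1}\{r_1>4\}]\le4H,\qquad \EE_0\Psi(a)\le9H .
\]
When $b=1$, \eqref{eq:convex} bounds the average of $\Psi(a+r_2)$ over $y_2$ by $4\ln8+\ln2+\tilde m\le10+\tilde m$. Altogether,
\[
m\le9H+4H(10+\tilde m)\le49H(1+\tilde m)\le200\,\delta\,(1+\tilde m).
\]

\end{document}
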